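# An Exact Solution of the Markovian Ambulance Ramping Problem with a Shared, Staff-Limited Offload Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work solves the ambulance ramping model of Zuk and Kirszenblat for any number of priority levels and an offload zone that several levels may share. The zone may have any finite, downward-closed set of admissible patient mixtures, which includes limits set by staff-to-patient ratios. Arrivals are Poisson, treatment times have a common exponential distribution, and eligible patients enter the zone in order of arrival. For constant arrival rates, transforms of the ambulance queue length and waiting time are obtained as finite sums of Taylor coefficients of explicit algebraic functions. They hold in steady state and, after a Laplace transform in time, for an initially empty system under any load. For time-varying rates, both distributions are reduced exactly to one-dimensional birth–death probabilities. For the original three-level model in steady state, we also prove an error bound for the exponential ansatz for the offload delay rate, uniform in the zone size and with an optimal constant. In that model we further find the ambulance queue length when walk-ins are admitted ahead of zone patients of equal acuity, but behind ramped ambulances.

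*MSC classification:* Primary 90B22; secondary 60K25, 60J27.

## 1. Introduction

An ambulance that reaches a full emergency department (ED) cannot leave until someone takes over the care of its patient. The resulting queue of vehicles is known as ramping. An offload zone shortens this queue by letting a small team look after several waiting patients at once [3].

Almehdawe et al. [1] analysed offload delays in a network of EDs by matrix-analytic methods. Laan et al. [9] used a Markov chain to study how the allocation of beds between the zone and the waiting room affects the delay. Khokhar et al. [8] recently computed waiting times in a finite two-class hospital model with randomized priorities and no zone. Selen and Fralix [13] solved the transient two-class preemptive M/M/c queue.

The closest work is that of Zuk and Kirszenblat [16]. They consider three non-preemptive priority levels and a zone of $M$ places reserved for the intermediate level. They derive the steady-state distributions of the ambulance queue length and waiting time. They also propose an exponential ansatz for the offload delay rate, which they support numerically. They name the steady-state assumption as their main limitation. Among the extensions that they leave open are further levels, admission rules that depend on where a patient waits, and a zone of fixed staffing that serves several levels.

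The present paper obtains the following results.

1. Both distributions are found for $K$ levels, any mixture of ambulance arrivals and walk-ins, and a shared zone with a general capacity constraint, filled in order of arrival (Theorems 3 and 4). In steady state, the offload delay rate is given exactly by a finite algebraic expression (Corollary 1).
2. The same theorems cover time-varying arrival rates and overload. The results are explicit when the rates are constant. Otherwise they are iterated integrals of one-dimensional birth–death probabilities.
3. For the model of [16], the ansatz is given an error bound with an optimal constant (Theorem 5). The queue length is also found under a rule that prefers the waiting room to the zone (Theorem 6).

The joint queue-length distribution of the priority queue is known from Cohen [4] for two levels and from [14] for $K$ levels. It does not suffice for a staff-limited zone. Suppose that the zone has two units of staff time, and that three waiting patients need $2$, $1$ and $1$ units. If they arrived in that order, two ambulances are ramped. If they arrived in the reverse order, only one is. We therefore determine the law of the whole waiting line in order of arrival, through a generating function with non-commuting matrix arguments. Its scalar steady-state case is the generating function of [14].

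Several ingredients are classical. The last-exit argument is the one behind the rate matrix of Neuts [12]. Counting the Poisson arrivals behind a marked patient underlies the distributional form of Little's law [6] and its time-dependent version [2]. Priority waiting times were expressed through busy periods in [5, 7], and reading a sequence by a matrix product is the usual transfer-matrix method.

Section 2 defines the model, and Section 3 solves for the ordered waiting line. Sections 4 and 5 treat the ambulance queue length and waiting time. Section 6 gives the results on the offload delay rate, and Section 7 concludes. Three appendices hold the more technical proofs.

## 2. Queueing Model

The ED has $N$ beds, and treatment times are exponential with a common rate $\mu$. We choose the time unit so that $N\mu=1$. Departures are generated by a Poisson *clock* of rate one. When $n$ beds are occupied, a ring of the clock frees a bed with probability $n/N$.

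There are finitely many patient types $\alpha$. Type $\alpha$ has priority level $\kappa(\alpha)\in\{1,\dots,K\}$, with level 1 the highest. The types arrive in independent Poisson streams with bounded measurable rates $\lambda_\alpha(t)$. We put
$$
\sigma_k(t)=\sum_{\kappa(\alpha)\le k}\lambda_\alpha(t),\qquad \sigma_0=0,\qquad r=\sigma_K .
$$
Admission to the ED is non-preemptive, by level, and first-in, first-out within a level.

Each type consists of walk-ins, of ambulance patients who are ineligible for the zone, or of ambulance patients who are eligible. Let $\mathcal E$ be the set of eligible types. Let $e_\alpha\in\mathbb N_0^{\mathcal E}$ be the unit vector for $\alpha\in\mathcal E$, and zero for $\alpha\notin\mathcal E$.

The patient mixtures that the zone can hold form a finite non-empty set $\mathcal C\subset\mathbb N_0^{\mathcal E}$. We assume that $\mathcal C$ is *downward closed*, so that removing a patient from an admissible mixture leaves it admissible. The main example is a staffing budget,
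$$
\mathcal C=\Big\{n:\ \sum_{\alpha\in\mathcal E} d_\alpha n_\alpha\le M\Big\},\tag{1}
$$
with positive integer demands $d_\alpha$. Further limits, such as a number of stretchers, may be imposed at the same time.

The patient of the longest-waiting eligible ambulance is transferred as soon as the resulting mixture lies in $\mathcal C$. Patients leave the zone only on admission to the ED.

**Lemma 1.** *List the waiting eligible patients in order of arrival. The zone holds the longest initial segment of this list whose mixture lies in $\mathcal C$.*

*Proof.* Transfers occur in order of arrival, so the occupants form an initial segment. Their mixture stays in $\mathcal C$ after an admission, by downward closure. The transfer rule ensures that the next patient does not fit, and downward closure then excludes every longer segment. ∎

We assume that the state at time $t$ is determined by the arrivals and the clock up to $t$, and that the system has almost surely been empty at some time before $t$. This holds under any load if the system is empty at time zero, on setting the rates to zero for $t<0$. By the construction of Loynes [11], it also holds in the stationary or periodic regime when the time average of $r$ is below one.

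Let $V(t)$ be the number of ramped ambulances, and $O(t)\in\mathcal C$ the zone occupancy. Let $W_\tau(t)$ be the time for which an ambulance of type $\tau$ arriving at $t$ is held. Let $P_{\rm NW}(t)$ be the probability that a bed is free, and $\pi(t)$ the probability that the ED is full with nobody waiting. These last two quantities belong to the queue without priorities. In steady state,
$$
\frac1{1-P_{\rm NW}}=1+(1-r)\frac{N!}{(Nr)^N}\sum_{n=0}^{N-1}\frac{(Nr)^n}{n!},\qquad \pi=(1-r)(1-P_{\rm NW}).
$$

The model of [16] has $K=3$ and $\mathcal C=\{0,\dots,M\}$. Its level 1 consists of ineligible ambulance patients, its level 2 of eligible ambulance patients and walk-ins, and its level 3 of walk-ins.

## 3. Ordered Waiting Line

Assign to each type a non-negative square matrix $Z_\alpha$ with row sums at most one, all of the same size. Let $Q_k(t)$ be the number of waiting patients of levels at most $k$, including those in the zone. Let $\Pi_k(t)$ be the product of the $Z_\alpha$ over the waiting patients of levels greater than $k$, with earlier arrivals on the left. Define
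$$
H_k(t,n)=\mathbb E[\Pi_k(t);\ \text{ED full},\ Q_k(t)=n],\qquad F_k(t)=H_k(t,0).
$$
Thus $F_K(t)=\pi(t)I$, while $F_0(t)$ is the generating function of the whole line.

Put $\Lambda_k(t)=\sum_{\kappa(\alpha)=k}\lambda_\alpha(t)Z_\alpha$. Let $U_k(u,t)$ be the expected ordered product over all arrivals of levels greater than $k$ during $(u,t]$. It is the ordered exponential determined by
$$
\partial_tU_k(u,t)=U_k(u,t)\sum_{\kappa(\alpha)>k}\lambda_\alpha(t)(Z_\alpha-I),\qquad U_k(u,u)=I .
$$

By *walk $k$* we mean the birth–death process that steps up at rate $\sigma_k(t)$, steps down at rate one, and is absorbed at zero. For $m,n\ge1$, let $p_k(u,t;m,n)$ be its probability of moving from $m$ at time $u$ to $n$ at time $t$. The position of a waiting level-$k$ patient in the admission order follows walk $k-1$, and absorption is admission.

**Theorem 1.** *For $1\le k\le K$ and $n\ge1$,*
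$$
H_k(t,n)=\int_{-\infty}^t\sigma_k(u)\,p_k(u,t;1,n)\,F_k(u)\,U_k(u,t)\,du,\tag{2}
$$
$$
F_{k-1}(t)=F_k(t)+\sum_{m\ge0}\int_{-\infty}^t p_{k-1}(u,t;m+1,1)\,H_k(u,m)\,\Lambda_k(u)\,U_{k-1}(u,t)\,du.\tag{3}
$$

Starting from $F_K=\pi I$, these formulas give $H_K,F_{K-1},H_{K-1},\dots,F_0$ in turn. No integral equation has to be solved.

*Proof.* We use the Mecke formula [10, Theorem 4.1]. It states that the expected sum of a non-negative functional over the points of a Poisson process equals the integral, against the intensity, of its expectation with a point inserted.

On the event $Q_k(t)=n\ge1$, there is a last time $u\le t$ at which $Q_k$ jumped from 0 to 1. At that time a patient of level at most $k$ found the ED full. During $(u,t]$, the process $Q_k$ follows walk $k$ without absorption, so no patient of level greater than $k$ is admitted. Hence $\Pi_k(t)$ is $\Pi_k(u-)$ multiplied on the right by the product over the new arrivals of those levels. Three things are independent: the state at $u-$, the walk after $u$, and those new arrivals. Summing over the possible times $u$ gives (2).

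For (3), split the event that the ED is full and $Q_{k-1}(t)=0$. The part on which $Q_k(t)=0$ contributes $F_k(t)$. The remainder is the event that a level-$k$ patient holds position 1.

Suppose that this patient has type $\alpha$, arrived at $u$, and found $Q_k(u-)=m$. The patient's position has followed walk $k-1$ from $m+1$ to 1. In order of arrival, the line at $t$ consists of:

- the patients of levels greater than $k$ who were waiting at $u-$;
- the marked patient;
- all arrivals of levels at least $k$ during $(u,t]$.

The last group does not affect the walk, and both are independent of the state at $u-$. Summing over $u$, $\alpha$ and $m$ gives (3). ∎

For constant rates the integrals can be evaluated. We treat two cases together.

- **Case S.** The system is in steady state with $r<1$, and $\omega=0$.
- **Case T.** The system is empty at time zero, $r$ is arbitrary, and $\omega>0$. Every probability or expectation $f(t)$ is replaced by $\int_0^\infty e^{-\omega t}f(t)\,dt$, for which we keep the same symbol.

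Introduce the M/M/1 busy-period transform
$$
\beta_k(s)=\frac{2}{1+\sigma_k+s+\sqrt{(1+\sigma_k+s)^2-4\sigma_k}}
$$
and the matrices
$$
S_k=\omega I+\sum_{\kappa(\alpha)>k}\lambda_\alpha(I-Z_\alpha),\qquad B_k=\beta_k(S_k)=\int_0^\infty p_k(0,t;1,1)\,e^{-tS_k}\,dt .
$$

**Theorem 2.** *In Cases S and T,*
$$
H_k(n)=F_k\,(\sigma_kB_k)^n,\qquad F_k=\pi\,(I+X_K)(I+X_{K-1})\cdots(I+X_{k+1}),\tag{4}
$$
*where*
$$
X_k=\sum_{n\ge0}\sigma_k^nB_k^n\Lambda_kB_{k-1}^{n+1}=(\Lambda_k+\sigma_kB_kX_k)B_{k-1}.\tag{5}
$$

The proof is in Appendix A. In Case T, the transforms $\pi$ and $P_{\rm NW}$ follow from the $N+1$ transformed forward equations for the states $0,\dots,N$ of the M/M/$N$ queue. These equations are closed by $H_K(1)=r\beta_K(\omega)F_K$.

Only scalars and upper triangular $2\times2$ matrices will be needed. Write
$$
S_k=\begin{pmatrix}s_k&\tilde s_k\\0&s_k'\end{pmatrix},
$$
and label the entries of $\Lambda_k$, $B_k$ and $X_k$ in the same way by the letters $\rho$, $b$ and $\xi$. Appendix A shows that
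$$
\begin{gathered}
b_k=\beta_k(s_k),\qquad b'_k=\beta_k(s'_k),\qquad \tilde b_k=-\frac{\tilde s_kb_kb_k'}{1-\sigma_kb_kb_k'},\\[4pt]
\xi_k=\frac{\rho_kb_{k-1}}{1-\sigma_kb_kb_{k-1}},\qquad \xi'_k=\frac{\rho'_kb'_{k-1}}{1-\sigma_kb'_kb'_{k-1}},\\[4pt]
\tilde\xi_k=\frac{(\rho_k+\sigma_kb_k\xi_k)\tilde b_{k-1}+(\tilde\rho_k+\sigma_k\tilde b_k\xi_k')b'_{k-1}}{1-\sigma_kb_kb'_{k-1}} .
\end{gathered}\tag{6}
$$
In the scalar case only $s_k,\rho_k,b_k$ and $\xi_k$ occur.

## 4. Ambulance Queue Length

Let $x=(x_\alpha)_{\alpha\in\mathcal E}$ and $x^n=\prod_\alpha x_\alpha^{n_\alpha}$. For a function $f(x)$ analytic at the origin and a finite set $\mathcal D\subset\mathbb N_0^{\mathcal E}$, define the sum of Taylor coefficients
$$
\langle f\rangle_{\mathcal D}=\sum_{n\in\mathcal D}[x^n]f(x).
$$
For $x,y\in[0,1]^{\mathcal E}$ and $z\in[0,1]$, take $Z_\alpha=I$ for walk-ins, $Z_\alpha=zI$ for ineligible ambulance patients, and
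$$
Z_\alpha=\begin{pmatrix}x_\alpha y_\alpha&z(1-x_\alpha)\\0&z\end{pmatrix},\qquad\alpha\in\mathcal E .
$$

**Theorem 3.** *In the model of Section 2, with these matrices,*
$$
\mathbb E\big[z^{V(t)}y^{O(t)}\big]=P_{\rm NW}(t)+\big\langle (1,0)\,F_0(t)\,(1,1)^{\mathsf T}\big\rangle_{\mathcal C}.\tag{7}
$$
*For general rates, $F_0$ is given by Theorem 1. In Cases S and T, it is given explicitly by (4) and (6).*

*Proof.* If a bed is free, then $V=0$ and $O=0$. Otherwise, suppose that $v$ ineligible ambulance patients are waiting, and that the waiting eligible patients have types $\alpha_1,\dots,\alpha_m$ in order of arrival. Put $C_i=e_{\alpha_1}+\dots+e_{\alpha_i}$ and $C_0=0$. Multiplying the triangular matrices gives
$$
(1,0)\,\Pi_0\,(1,1)^{\mathsf T}=z^v\Big[x^{C_m}y^{C_m}+\sum_{i=1}^m z^{m-i+1}y^{C_{i-1}}\big(x^{C_{i-1}}-x^{C_i}\big)\Big].\tag{8}
$$
The operation $\langle\cdot\rangle_{\mathcal C}$ replaces each $x^{C_i}$ by $\mathbf 1\{C_i\in\mathcal C\}$. If $C_m\in\mathcal C$, only the first term survives. Otherwise the sole survivor is the term with the first index $i$ for which $C_i\notin\mathcal C$. By Lemma 1, the result is $z^Vy^O$ in both cases.

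It remains to take expectations. Since $x^{C_i}$ has degree $i$, the polynomial (8) is bounded by $1+2/(1-\varrho)$ for complex $|x_\alpha|\le\varrho<1$. Its expectation is therefore analytic in the open unit polydisc, and is determined by its values on $[0,1)^{\mathcal E}$. By Cauchy's formula, $\langle\cdot\rangle_{\mathcal C}$ commutes with the expectation and with the Laplace transform in $t$. ∎

## 5. Ambulance Waiting Time

An ambulance is released when its patient either fits into the zone or is admitted directly to the ED. Ambulances of different levels can overtake one another, so the distributional form of Little's law used in [16] does not apply to the eligible queue as a whole. We instead identify the admission that releases a given ambulance.

Fix an ambulance type $\tau$ of level $k$. Put $\mathcal C_\tau=\{n\in\mathbb N_0^{\mathcal E}:n+e_\tau\in\mathcal C\}$ if $\tau$ is eligible, and $\mathcal C_\tau=\emptyset$ otherwise. In this section the $Z_\alpha$ are the scalars $x_\alpha$, with $x_\alpha=1$ for $\alpha\notin\mathcal E$. Define
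$$
g_j(t)=\sum_{\kappa(\alpha)=j}\lambda_\alpha(t)(1-x_\alpha),\qquad \bar p_j(u,t;m)=\sum_{n\ge1}p_j(u,t;m,n),
$$
$$
A_j(t,m)=\sum_{n\ge0}\int_{-\infty}^t g_j(u)\,H_j(u,n)\,U_{j-1}(u,t)\,p_{j-1}(u,t;n+1,m)\,du .\tag{9}
$$

**Theorem 4.** *(a) In the model of Section 2, for $w\ge0$,*
$$
\begin{aligned}
\Pr(W_\tau(t)>w)={}&\sum_{n\ge0}\Big[H_k(t,n)\big|_{x=1}-\langle H_k(t,n)\rangle_{\mathcal C_\tau}\Big]\,\bar p_{k-1}(t,t+w;n+1)\\
&+\sum_{j=1}^k\sum_{m\ge1}\langle A_j(t,m)\rangle_{\mathcal C_\tau}\,\bar p_{j-1}(t,t+w;m).
\end{aligned}\tag{10}
$$

*(b) In Cases S and T, let $\theta>0$ and put*
$$
\eta_j=\sigma_jb_j,\qquad\gamma_j=\beta_{j-1}(\theta),\qquad c_j=\frac{g_jF_jb_{j-1}}{1-\eta_jb_{j-1}},\qquad \Phi=\frac{F_k\gamma_k}{1-\eta_k\gamma_k},
$$
*where $F_j=\pi\prod_{i>j}(1+\xi_i)$. Then*
$$
\mathbb E\big[e^{-\theta W_\tau};W_\tau>0\big]=\Phi\big|_{x=1}+\Big\langle\sum_{j=1}^k\frac{c_j\gamma_j}{(1-\eta_j\gamma_j)(1-\eta_{j-1}\gamma_j)}-\Phi\Big\rangle_{\mathcal C_\tau}.\tag{11}
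$$

*Proof.* (a) The wait is zero unless the ED is full, so suppose that it is. Number the patients waiting at $t-$ in admission order. This relative order never changes. The first $n=Q_k(t-)$ of them are ahead of the new patient.

Let $\alpha_i$ and $T_i$ be the type and admission time of patient $i$, and let $T_*$ be the admission time of the new patient. For $i\ge0$, put $D_i=\sum_{l>i}e_{\alpha_l}$, the eligible mixture behind patient $i$ at $t-$. We claim that
$$
\begin{aligned}
\mathbf 1\{W_\tau(t)>w\}={}&\mathbf 1\{T_*>t+w\}\,\mathbf 1\{D_n\notin\mathcal C_\tau\}\\
&+\sum_{i=1}^n\mathbf 1\{T_i>t+w\}\big(\mathbf 1\{D_i\in\mathcal C_\tau\}-\mathbf 1\{D_{i-1}\in\mathcal C_\tau\}\big).
\end{aligned}\tag{12}
$$
If $T_*\le t+w$, both sides vanish. Otherwise exactly the first $l$ numbered patients have been admitted by $t+w$, for some $l\le n$. The right side then telescopes to $\mathbf 1\{D_l\notin\mathcal C_\tau\}$. Now $D_l$ is the mixture of the eligible patients who arrived before $t$ and are still waiting. By Lemma 1, the ambulance is still held exactly when $D_l\notin\mathcal C_\tau$. This proves (12).

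Condition on the state at $t-$. The event $T_*>t+w$ has probability $\bar p_{k-1}(t,t+w;n+1)$. Since $x^{D_n}=\Pi_k(t-)$, the first term of (12) gives the first line of (10).

If patient $m$ has level $j$, then $T_m>t+w$ has conditional probability $\bar p_{j-1}(t,t+w;m)$. The corresponding difference of indicators is $\langle x^{D_m}(1-x_{\alpha_m})\rangle_{\mathcal C_\tau}$. It therefore suffices to show that
$$
\mathbb E\big[x^{D_m}(1-x_{\alpha_m});\ \text{position }m\text{ is held by a level-}j\text{ patient}\big]=A_j(t,m).
$$
Suppose that this patient arrived at $u$. Those behind the patient are the patients of levels greater than $j$ waiting at $u-$, together with all arrivals of levels at least $j$ during $(u,t)$. The patient's position has followed walk $j-1$ from $Q_j(u-)+1$ to $m$. The Mecke formula, with the same independence as in the proof of (3), gives (9).

(b) The absorption time of walk $j-1$ from $m$ has transform $\gamma_j^m$. By (10), the required transform is obtained on replacing each $\bar p_{j-1}(t,t+w;m)$ by $\gamma_j^m$. Equation (4) gives $\sum_nH_k(n)\gamma_k^{n+1}=\Phi$. Appendix A shows that, for $0\le\gamma\le1$,
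$$
\sum_{m\ge1}A_j(m)\gamma^m=\frac{c_j\gamma}{(1-\eta_j\gamma)(1-\eta_{j-1}\gamma)} .\tag{13}
$$
The functions $H_k(n)$ and $A_j(m)$ are bounded on the unit polydisc, uniformly in $n$ and $m$, and $\gamma_j<1$. Hence both sums commute with $\langle\cdot\rangle_{\mathcal C_\tau}$, which gives (11). ∎

One point of normalization matters when comparing with [16, Section 5]. The mixture given there is the law of the ambulance wait conditional on its being positive. Let $\nu_{\rm hi}$ be the high-priority fraction of ambulances, and $\chi$ the probability that the zone is full given that the ED is full. Among all ambulance arrivals, that mixture has weight $(1-P_{\rm NW})[\nu_{\rm hi}+\chi(1-\nu_{\rm hi})]$ rather than $1-P_{\rm NW}$, because a patient who enters the zone at once causes no delay.

## 6. Results

This section concerns the steady state. As in [16], the offload delay rate is the mean number of ambulance days lost per month. By Little's law, it is
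$$
\overline\Omega=30\,\mathbb EV=30\sum_\tau\lambda_\tau\,\mathbb EW_\tau ,
$$
where the sum runs over the ambulance types.

### 6.1. Exact Offload Delay Rate

The functions in (11) are jointly analytic near $x=0$, $\theta=0$. We may therefore differentiate at $\theta=0$, using $\beta_{j-1}'(0)=-1/(1-\sigma_{j-1})$. Summing (4) over $n$ gives $F_k|_{x=1}=(1-P_{\rm NW})(1-\sigma_k)$, and we obtain the following.

**Corollary 1.** *In Case S, an ambulance of type $\tau$ and level $k$ has mean wait*
$$
\mathbb EW_\tau=\frac{1-P_{\rm NW}}{(1-\sigma_{k-1})(1-\sigma_k)}
+\Big\langle\sum_{j=1}^k\frac{c_j(1-\eta_j\eta_{j-1})}{(1-\sigma_{j-1})(1-\eta_j)^2(1-\eta_{j-1})^2}-\frac{F_k}{(1-\sigma_{k-1})(1-\eta_k)^2}\Big\rangle_{\mathcal C_\tau}.\tag{14}
$$

The first term is the classical mean wait without a zone. Since $b_K=1$ and $b_0=1/(1+s_0)$, the rate $\overline\Omega$ is a rational expression in the arrival rates and at most $K-1$ square roots.

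For the staffing budget (1), substitute $x_\alpha=x^{d_\alpha}$ with a single variable $x$. The bracket in (14) becomes the sum of the coefficients of degree at most $M-d_\tau$. All budgets up to $M$ are then handled by $O(K)$ products, quotients and square roots of power series truncated at degree $M$.

As a check, take two eligible types of levels 1 and 2, with rates $0.2$ and $0.3$, sharing a single place. Then $\mathcal C_\tau=\{0\}$, and (14) gives mean waits of $0.6632$ and $1.2245$, conditional on a full ED. Their rate-weighted sum is $0.5000$. This agrees with the direct value $r^2/(1-r)$ of the conditional mean of $V=(Q_2-1)^+$.

### 6.2. Accuracy of the Exponential Ansatz

We now specialize to the model of [16]. Write $h=\sigma_1>0$ and $\sigma=\sigma_2$. Let $a\in(0,\sigma-h]$ be the arrival rate of intermediate ambulance patients, and let $Y$ be the number of them waiting, including those in the zone. With $R(M)=\mathbb E(Y-M)^+$,
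$$
\frac{\overline\Omega}{30}=\frac{(1-P_{\rm NW})h}{1-h}+R(M),\qquad R(0)=\frac{(1-P_{\rm NW})\,a}{(1-\sigma)(1-h)} .\tag{15}
$$
Thus $R(0)$ is the reduction in the mean queue that an unlimited zone would achieve. As verified in Appendix B, the ansatz of [16] replaces $R(M)$ by
$$
R_{\rm apx}(M)=R(0)\Big(\frac{\bar u}{1+\bar u}\Big)^M,\qquad \bar u=\frac{a(1-h\sigma)}{(1-\sigma)(1-h)^2}.
$$

**Theorem 5.** *In the steady-state model of [16], for all $N\ge1$ and $M\ge0$,*
$$
|R(M)-R_{\rm apx}(M)|\le\varepsilon R(0),\qquad \varepsilon=\frac{h(1-\sigma)^2}{(1-h\sigma)^2}.\tag{16}
$$
*The relative error in $\overline\Omega$ is consequently at most $a(1-\sigma)/(1-h\sigma)^2\le1/4$. The constant in (16) is optimal: for fixed $h$ and $a$ with $h+a<1$,*
$$
\lim_{\sigma\uparrow1}\ \sup_{M}\frac{|R(M)-R_{\rm apx}(M)|}{\varepsilon R(0)}=1 .
$$

The proof is in Appendix B. The test case of [16] has $h\approx0.4222$ and $\sigma\approx0.9183$, so $\varepsilon<0.0076$. This accounts for the close agreement observed there, and guarantees it at every zone size.

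### 6.3. Waiting-Room Priority

ED staff sometimes prefer the waiting room to the zone [3, 9]. To represent this in the model of [16], give each free bed to the first non-empty group in the following order:

1. high-priority ambulances;
2. ramped intermediate ambulances;
3. intermediate walk-ins;
4. zone patients;
5. low-priority walk-ins.

A patient's priority now falls on entering the zone, so this rule lies outside Section 2.

Consider the auxiliary model with four fixed levels: high-priority patients, intermediate walk-ins, intermediate ambulance patients, and low-priority patients. Evaluate (4) for this model with the scalars $Z=z,1,x,1$, respectively, and put $q(z)=\langle F_0\rangle_{\{0,\dots,M-1\}}$.

**Theorem 6.** *Under the five-group rule, in steady state with $r<1$ and $M\ge1$,*
$$
\mathbb Ez^V=P_{\rm NW}+\frac{(1-h-a)(1-P_{\rm NW})+a\,[q(1)-zq(z)]}{1-(h+a)z},\tag{17}
$$
$$
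\mathbb EV=\frac{(h+a)(1-P_{\rm NW})-a\,[q(1)+q'(1)]}{1-h-a}.\tag{18}
$$

The proof is in Appendix C. Without a zone, the same formulas hold with $q=0$. Since $q(1)>0$ for $M\ge1$, the zone strictly reduces the offload delay under this rule, even though its patients always yield to intermediate walk-ins.

## 7. Conclusions

The law of the waiting line in order of arrival yields exact ambulance queue-length and waiting-time distributions for a shared, staff-limited zone. It covers any number of priority levels and does not require a steady state. For the original three-level model, the exponential ansatz now has an error bound that holds at every zone size.

The method relies on a common exponential treatment time and on transfer to the zone in order of arrival. For general time-varying rates, the birth–death probabilities must be computed numerically. We have not treated level-dependent treatment times, or a random choice between the zone and the waiting room at each free bed as in [9].

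## Appendix A. Passage Times

*Proof of Theorem 2.* With constant rates, write $p_k(t;m,n)$ for the transition probability over a period of length $t$. Absorption occurs from state 1 at rate one. Hence $p_k(t;n,1)$ is the density, possibly defective, of the absorption time from $n$. It is the $n$-fold convolution of $p_k(t;1,1)$, whose Laplace transform is $\beta_k$. Reversing paths gives $p_k(t;1,n)=\sigma_k^{n-1}p_k(t;n,1)$.

Since $e^{-tS_k}$ is a semigroup, it follows that
$$
\int_0^\infty p_k(t;n,1)e^{-tS_k}dt=B_k^n,\qquad\int_0^\infty p_k(t;1,n)e^{-tS_k}dt=\sigma_k^{n-1}B_k^n.\tag{19}
$$
Also $e^{-\omega t}U_k(u,u+t)=e^{-tS_k}$. In Case S, the factors $F_k$ and $H_k$ in (2) and (3) are constant. In Case T, the integrals are convolutions. In both cases, (19) turns (2) into $H_k(n)=F_k(\sigma_kB_k)^n$, and then turns (3) into $F_{k-1}=F_k(I+X_k)$.

All terms are non-negative, which justifies the interchanges. The series in (5) converges because the row sums of $B_k$ are at most $\beta_k(\omega)\le1$, and $\sigma_k\beta_k(\omega)<1$. Separating its first term gives the second equality in (5). ∎

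*Proof of (6).* Conditioning on the first step of the walk gives
$$
B_k[(1+\sigma_k)I+S_k]=I+\sigma_kB_k^2 .
$$
The diagonal entries of $B_k$ are $\beta_k(s_k)$ and $\beta_k(s_k')$. Since $1+\sigma_k+s_k'-\sigma_kb_k'=1/b_k'$, the off-diagonal entry of the equation reads $\tilde b_k(1/b_k'-\sigma_kb_k)=-\tilde s_kb_k$. The formulas for $\xi_k$, $\xi_k'$ and $\tilde\xi_k$ are the three entries of (5). ∎

*Proof of (13).* Split a path of walk $j-1$ from $n+1$ to $m$ at its first visit to its minimum $i\ge1$. The first part is a passage down through $n+1-i$ steps. The second is a translate of a path from 1 to $m-i+1$ that avoids zero. By (19),
$$
\int_0^\infty e^{-s_{j-1}t}p_{j-1}(t;n+1,m)\,dt=\sum_{i=1}^{\min(n+1,m)}b_{j-1}^{\,n+1-i}\cdot b_{j-1}\eta_{j-1}^{\,m-i}.
$$
Insert this and $H_j(n)=F_j\eta_j^n$ into (9). With $n=i-1+n'$ and $m=i+m'$, we obtain
$$
\sum_mA_j(m)\gamma^m=g_jF_jb_{j-1}\gamma\sum_{i\ge1}(\eta_j\gamma)^{i-1}\sum_{n'\ge0}(\eta_jb_{j-1})^{n'}\sum_{m'\ge0}(\eta_{j-1}\gamma)^{m'},
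$$
which is (13). ∎

## Appendix B. Exponential Ansatz

**Lemma 2.** *Let $c>0$ and $\psi(u)=e^{-c/u}$. For all $u>0$, the remainder $\Delta=\psi(u)-\psi(1)-\psi'(1)(u-1)$ satisfies $|\Delta|\le(u-1)^2$.*

*Proof.* Note that $\psi'(1)=ce^{-c}\le1/e$.

For the lower bound, suppose first that $u\ge ce^{-c}$. The inequality $e^s\ge1+s$ gives $\psi(u)\ge e^{-c}[1+c(1-1/u)]$. Hence $\Delta\ge-ce^{-c}(u-1)^2/u\ge-(u-1)^2$.

If instead $u<ce^{-c}$, then $u<1-e^{-c}$ and $u<c/(1+c)$. Thus both $e^{-c}$ and $1-c(1-u)$ are less than $1-u$. Since $\psi\ge0$, we get $-\Delta\le e^{-c}[1-c(1-u)]\le(1-u)^2$.

For the upper bound, if $u\le1/2$, monotonicity of $\psi$ gives $\Delta\le(1-u)/e\le(1-u)^2$. On $u\ge1/2$, we have $\psi''(u)=u^{-2}(s^2-2s)e^{-s}$ with $s=c/u$. The maximum of $(s^2-2s)e^{-s}$ over $s>0$, attained at $2+\sqrt2$, is below $1/2$. Hence $\psi''\le2$ there, and Taylor's theorem gives the bound. ∎

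*Proof of Theorem 5.* Put $\delta=1-\sigma$. Let $T$ be the time until ED admission of an intermediate patient who finds the ED full. We use three known facts from [5] and [15, Section 4, especially eq. (60)].

- The transform of $T$ is $\delta/(1/\beta_1(\theta)-\sigma)$.
- The law of $T$ is a mixture of exponential laws. The mixing measure has a continuous part on the rates in $[(1-\sqrt h)^2,(1+\sqrt h)^2]$. When $\sigma^2>h$, it also has an atom of mass $(\sigma^2-h)/[\sigma(\sigma-h)]$ at the rate $(\sigma-h)\delta/\sigma$.
- Given a full ED, the intermediate queue length is mixed Poisson with mean $(\sigma-h)T$.

By thinning, $Y$ given a full ED is mixed Poisson with mean $aT$. It is therefore a mixture of geometric variables, with means $u$ equal to $a$ divided by the exponential rate. For a geometric variable of mean $u$, the expected excess over $M$ is $u\varphi_M(u)$, where $\varphi_M(u)=[u/(1+u)]^M$. Let $\nu$ be the size-biased law of $u$. Then
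$$
R(M)=R(0)\int\varphi_M\,d\nu .
$$

*Moments.* Let $m_n=\mathbb ET^n/n!$, so that $\int u^nd\nu=a^nm_{n+1}/m_1$. The quadratic equation for $\beta_1$ gives
$$
\frac1{\beta_1(\theta)}=1+\frac{\theta}{1-h}-\frac{h\theta^2}{(1-h)^3}+\frac{h(1+h)\theta^3}{(1-h)^5}+O(\theta^4).
$$
Expanding the transform of $T$, we find
$$
m_1=\frac1{\delta(1-h)},\qquad m_2=\frac{1-h\sigma}{\delta^2(1-h)^3},\qquad m_3=\frac{(1-h\sigma)^2+h\delta^2}{\delta^3(1-h)^5}.
$$
Thus $\nu$ has mean $\bar u$ and variance $\varepsilon\bar u^2$.

*Identification of the ansatz.* In [16, Appendix D], a geometric law with an extra atom at zero is fitted to the first two moments of the whole intermediate queue. Its ratio is $t'=u'/(1+u')$, where $u'=(\sigma-h)m_2/m_1$. Thinning with probability $p=a/(\sigma-h)$ changes the ratio to $pt'/[1-(1-p)t']=\bar u/(1+\bar u)$. The ansatz is therefore $R_{\rm apx}(M)=R(0)\varphi_M(\bar u)$, as stated.

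*The bound.* The case $M=0$ is trivial. For $M\ge1$, we have $\varphi_M(u)=\mathbb Ee^{-\Gamma/u}$, where $\Gamma$ is gamma distributed with shape $M$ and unit scale. Apply Lemma 2 at the point $u/\bar u$ with $c=\Gamma/\bar u$, and average over $\Gamma$. This gives
$$
|\varphi_M(u)-\varphi_M(\bar u)-\varphi_M'(\bar u)(u-\bar u)|\le(u/\bar u-1)^2 .
$$
Integration against $\nu$ proves (16). Dividing $\varepsilon R(0)$ by the first term of $\overline\Omega/30$ in (15) bounds the relative error by $a\delta/(1-h\sigma)^2$. Finally,
$$
a\delta\le(\sigma-h)(1-\sigma)\le(1-h)^2/4\le(1-h\sigma)^2/4 .
$$

*Optimality.* Let $\delta\to0$ and take $M=\lceil\delta^{-1/2}\rceil$. For small $\delta$, the measure $\nu$ has an atom at $u_*=a\sigma/[(\sigma-h)\delta]$, of mass
$$
\frac{(\sigma^2-h)(1-h)}{(\sigma-h)^2}=1-\varepsilon_*,\qquad\varepsilon_*=\frac{h\delta^2}{(\sigma-h)^2}\sim\varepsilon .
$$
The remaining mass lies in a fixed bounded interval, on which $\varphi_M\to0$ uniformly. On the other hand, $\varphi_M(\bar u)\to1$ because $M/\bar u\to0$.

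Moreover, $0\le u_*-\bar u\le\varepsilon_*u_*=O(\delta)$ and $0\le\varphi_M'(u)\le M/u^2$. Hence $\varphi_M(u_*)-\varphi_M(\bar u)=O(M\delta^3)=o(\varepsilon)$. It follows that
$$
\int\varphi_M\,d\nu-\varphi_M(\bar u)=-\varepsilon\,(1+o(1)).
$$
Together with (16), this proves the limit. ∎

## Appendix C. Waiting-Room Priority

*Proof of Theorem 6.* Drive the five-group system and the auxiliary system by the same arrivals and clock, starting from a common empty state. At all times they have the same number of occupied beds, the same $Q_1$, and the same total number $J$ of waiting intermediate patients.

We claim that at every time, either $Y$ has the same value below $M$ in both systems, or $Y\ge M$ in both. While $Y<M$, the two rules make identical choices, so the systems reach $Y=M$ together. From a state with $Y\ge M$, either system moves to $Y=M-1$ precisely when the clock rings with $Q_1=0$, $Y=M$ and no intermediate walk-in waiting. Given $Y\ge M$, this condition is equivalent to $Q_1=0$ and $J=M$. It is therefore met in both systems at once, which proves the claim.

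In the five-group system, $V=Q_1+(Y-M)^+$, so $V=Q_1$ when $Y<M$. By the claim,
$$
q_n\equiv[z^n]q(z)=\Pr(\text{ED full},\,V=n,\,Y<M).
$$
Let $P_n=\Pr(\text{ED full},V=n)$. When the ED is full, $V$ rises by one at rate $h+a\mathbf 1\{Y\ge M\}$. When $V$ is positive, it falls by one at rate one. Balancing the crossings between $n$ and $n+1$ gives
$$
P_{n+1}=(h+a)P_n-aq_n,\qquad n\ge0 .
$$
Hence $[1-(h+a)z]\sum_nP_nz^n=P_0-azq(z)$. The condition $\sum_nP_n=1-P_{\rm NW}$ determines $P_0$ and yields (17). Differentiation at $z=1$ gives (18). For $M=0$, the same balance holds with $q_n=0$. ∎
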